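# Nearly Tight Dimension Bounds for Randomized Asymmetric Transformations in Point-to-Hyperplane Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Huang, Lei, and Tung reduce Point-to-Hyperplane Nearest Neighbor Search (P2HNNS) to Euclidean nearest or furthest neighbor search. Their asymmetric transformation raises the dimension from $d$ to about $d^2/2$. We ask how much of this increase is necessary.

Consider a data-independent randomized transformation, $n$ points in the unit ball, and one hyperplane. We require that, with probability $\beta$, all points within distance $R$ of the hyperplane are ranked ahead of all points at distance at least $cR$. For fixed $c>1$ and $0<\beta<1$, we show that the least possible dimension is

$$\Delta=\min\Big\{d^2,\ \frac{\min\{d,\ln n\}}{R^4}\Big\}$$

up to a factor polylogarithmic in $\Delta$, provided that $\ln n$ and $1/R$ are at least $\ln^{13}\Delta$. The lower bound holds for arbitrary Borel maps, with no assumption of linearity, continuity, margin, or bounded precision. In this range, a random projection of the known transformation is therefore nearly optimal in $n$, $d$, and $R$ simultaneously.

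**KEYWORDS:** Hyperplane Queries; Asymmetric Transformation; Dimension Reduction; Sign-Rank

## 1 INTRODUCTION

Let $\mathcal D$ be a database of $n$ points in the unit ball of $\mathbb R^{d-1}$. A hyperplane query is a vector $q=(w;q_d)\in\mathbb R^d$ with $\|w\|=1$. P2HNNS asks for the points $p\in\mathcal D$ with the smallest values of

$$d_{P2H}(p,q)=|\langle o,q\rangle|,\qquad o=(p;1).$$

The schemes NH and FH of Huang, Lei, and Tung [12] rest on the identity $\langle o,q\rangle^2=\langle oo^T,qq^T\rangle$. It yields maps $P$ and $Q$ into dimension $d(d+1)/2+1$ under which P2HNNS becomes Nearest Neighbor Search (NNS) or Furthest Neighbor Search (FNS). The quadratic dimension is the main cost of this approach, and it later motivated a return to tree indexes [13].

A random projection lowers the dimension while approximately preserving the values $\langle o,q\rangle^2$. However, a reduction only needs near points to come before far points. It may distort distances by huge factors, use discontinuous maps, and leave an arbitrarily small gap between the two groups.

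Such freedom can be very powerful. Approximating the $n\times n$ identity matrix entrywise needs rank $\Omega(\log n)$, yet $n$ points on a circle already rank every diagonal entry first. We study whether a similar saving exists for P2HNNS.

### 1.1 Our Contributions

We show that it does not. For fixed approximation ratio and success probability, a data-independent transformation that ranks all near points before all far points needs dimension $\Omega(\Delta/\ln^{27}\Delta)$ whenever $\ln n,\,1/R\ge\ln^{13}\Delta$. Dimension $O(\Delta)$ suffices (Theorem 3.1). The target problem may be NNS, FNS, or Maximum Inner Product Search (MIPS).

For example, a transformation that works for databases of every size needs dimension $d^{2-o(1)}$ already at $R=d^{-1/4}$. This radius is much larger than the typical distance $d^{-1/2}$ from a unit vector to a random hyperplane through the origin. We also treat single answers with small failure probability, and transformations tailored to an exponentially large database (Corollary 3.1).

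The main ingredient is a sign-rank lower bound that tolerates a small probability of error (Theorem 3.2). Its proof finds a scale at which any low-rank kernel with the correct signs has controlled derivatives, and then analyzes one fourth derivative.

### 1.2 Related Work

**Quadratic Embeddings.** Jain et al. [14] used the embedding $oo^T$ for hyperplane hashing, and [12] adapted it to unnormalized data. For line queries, Xie, Yu, and Liu [19] proved that quadratic dimension is necessary if the new squared distance is an exact affine function of the old one. That argument does not apply to maps that preserve only an approximate order.

**Dimension Reduction.** Our upper bound is a routine use of the Johnson–Lindenstrauss lemma [17] and a net argument in the style of [4]. The lemma is known to be optimal in several senses [1, 16, 18], and Jayaram et al. [15] proved dimension lower bounds for multi-vector similarities. All of these lower bounds require numerical values to be preserved.

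**Sign-Rank.** The least rank of a real matrix with prescribed signs is its sign-rank. Squaring gives quadratic upper bounds [9]. Lower-bound methods include Forster's theorem [7], which we use for normalization, and topological arguments [8, 11]. The latter show that large-margin halfspaces in $\mathbb R^d$ need dimension $d$. Bun and Juvekar [3] showed that small sign-rank is not preserved by intersection in general. Our near region is an intersection of two *parallel* halfspaces with a margin. We know of no published lower bound for it that is superlinear in $d$.

## 2 PRELIMINARIES

### 2.1 Separating Transformations

A transformation of dimension $D$ maps a point to $P(p)\in\mathbb R^D$ and a query to $Q(q)\in\mathbb R^D$. Both maps may use a shared random seed, and each data point may also use an independent private seed. The maps are jointly Borel in their inputs and seeds, and they do not depend on the database.

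The *score* $\mathrm{sc}(p,q)$ is $\|P(p)-Q(q)\|^2$ for NNS, its negative for FNS, and $-\langle P(p),Q(q)\rangle$ for MIPS.

**Definition 2.1 (Separating Transformation):** *A transformation is $(R,c,n,\beta)$-separating if, for every database of at most $n$ points in the unit ball and every query $q$, the following holds with probability at least $\beta$. For all database points $p,p'$,*

$$d_{P2H}(p,q)\le R\ \text{ and }\ d_{P2H}(p',q)\ge cR\quad\Longrightarrow\quad \mathrm{sc}(p,q)<\mathrm{sc}(p',q).$$

If $k$ points are within $R$ and all others are at distance at least $cR$, this says that the transformation preserves the top-$k$ answer.

### 2.2 Gaussian Pairs

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. For an $m\times m$ matrix with $\|C\|\le1$, the symbols $\mathbb E_C$ and $\Pr_C$ refer to jointly Gaussian $u,v\sim\mathcal N(0,I_m)$ with $\mathbb E\,uv^T=C$. For functions of $(x,y)\in\mathbb R^m\times\mathbb R^m$, put

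$$\partial_C=\sum_{a,b}C_{ab}\,\partial_{x_a}\partial_{y_b}.$$

The following facts are standard.

**Lemma 2.1:** *Let $\psi(x,y)=\langle F(x),G(y)\rangle$, where $F,G$ are Borel maps into a Euclidean unit ball. Let $\bar\psi(x,y)=\mathbb E_0\psi(x+u,y+v)$.*

1. *For $\|C\|\le1$ and $|\alpha|\le1$, we have $\mathbb E_{\alpha C}\psi(x+u,y+v)=\sum_{k\ge0}c_k\alpha^k$, where $c_k=\partial_C^k\bar\psi(x,y)/k!$ and $\sum_k|c_k|\le1$.*
2. *For $\|C\|\le1/2$, every event $\mathcal A$ satisfies $\Pr_C[\mathcal A]\le e^{\|C\|_F^2}\Pr_0[\mathcal A]^{1/2}$.*
3. *If $h$ is smooth with bounded derivatives and $|\alpha|<1$, then $\frac{d}{d\alpha}\mathbb E_{\alpha I}h=\mathbb E_{\alpha I}\partial_Ih$.*

PROOF. Rotate the two spaces separately so that $C=\mathrm{diag}(s_1,\dots,s_m)$. Let $F_\nu,G_\nu$ be the Hermite coefficients of $F(x+\cdot)$ and $G(y+\cdot)$. They are the $\nu$-th derivatives of the smoothed maps, divided by $\sqrt{\nu!}$. By Mehler's formula, the expectation in part 1 is $\sum_\nu(\alpha s)^\nu\langle F_\nu,G_\nu\rangle$. Cauchy–Schwarz and Parseval bound the absolute sum of its coefficients by 1.

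The likelihood ratio of $\Pr_C$ to $\Pr_0$ has second moment $\prod_a(1-s_a^2)^{-1}\le e^{2\|C\|_F^2}$, which gives part 2. Part 3 is Gaussian integration by parts. $\square$

We also use Bernstein's inequality: a polynomial of degree $k$ bounded by $B$ on $[-h,h]$ has derivative at most $kB/\sqrt{h^2-\alpha^2}$ in absolute value at $\alpha\in(-h,h)$.

### 2.3 Isotropy and Random Matrices

**Theorem 2.1 (Forster [7]):** *Let $U$ be uniform on a finite set of at least $r$ vectors in $\mathbb R^r$, any $r$ of which are linearly independent. There is an invertible $A$ such that $F=AU/\|AU\|$ satisfies $\mathbb E\,FF^T=I/r$.*

Our tensors $T=(T_{aibj})$ have four indices in $\{1,\dots,m\}$. A *flattening* arranges the entries as a matrix, with some indices labeling rows and the rest labeling columns. We denote its operator norm by listing the row indices, as in $\|T\|_a$ or $\|T\|_{aj}$. Define

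$$T(u,v)_{ab}=\sum_{i,j}T_{aibj}u_iv_j,\qquad T[C,C']=\sum_{a,i,b,j}T_{aibj}C_{ab}C'_{ij},$$

$$\sigma(T)=\max\{\|T\|_a,\|T\|_b,\|T\|_{ai},\|T\|_{aj}\}.$$

**Theorem 2.2 (Iterated Noncommutative Khintchine Inequality [2, 10]):** *For an absolute constant $C_0$, we have $\mathbb E_0\|T(u,v)\|\le C_0\ln(2m)\,\sigma(T)$.*

## 3 THE DIMENSION OF ASYMMETRIC TRANSFORMATIONS

### 3.1 Overview

**Theorem 3.1:** *Fix $c>1$, $0<\beta<1$, and one of the three scores. Let $d\ge2$, $n\ge3$, $0<R\le1$, $\ell=\min\{d,\ln n\}$, and $\Delta=\min\{d^2,\ell/R^4\}$.*

1. *There is an $(R,c,n,\beta)$-separating transformation of dimension $O(\Delta)$.*
2. *If $\Delta$ is sufficiently large and $\min\{\ln n,1/R\}\ge\ln^{13}\Delta$, then every such transformation has dimension $\Omega(\Delta/\ln^{27}\Delta)$.*

*All constants depend only on $c$ and $\beta$.*

Section 3.2 proves part 1. For part 2, Section 3.3 turns a transformation into a bounded low-rank kernel. Apart from rare errors, the kernel is nonnegative on nearly orthogonal pairs and nonpositive on pairs with larger inner products of either sign.

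Section 4 shows that such a kernel has large rank. Its two sign changes force a large second derivative with respect to the correlation of its arguments. If the rank is small, this derivative can be expressed through perturbations that barely change the inner product. At a suitable scale, those perturbations have too little effect.

### 3.2 Projected Embedding

PROOF OF THEOREM 3.1(1). We may assume $|q_d|\le2$, since otherwise no point is within distance $R$. Thus $\|oo^T\|_F\le2$ and $\|qq^T\|_F\le5$. For a linear map $\mathcal S:\mathbb R^{d\times d}\to\mathbb R^k$, let

$$P(p)=\Big(\mathcal S(oo^T);\sqrt{\max\{0,8-\|\mathcal S(oo^T)\|^2\}}\Big),\qquad Q(q)=(\pm\mathcal S(qq^T);0),$$

with the plus sign for FNS and the minus sign otherwise. The last coordinate is the hypersphere step of [12].

Put $\theta=\min\{1,c^2-1\}R^2/25$. Suppose that

$$|\langle\mathcal SX,\mathcal SY\rangle-\langle X,Y\rangle|\le\theta\|X\|_F\|Y\|_F\tag{1}$$

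for $X=oo^T$ and $Y\in\{oo^T,qq^T\}$, for every database point. Then all $P(p)$ have the same norm, so the score increases with $\langle\mathcal S(oo^T),\mathcal S(qq^T)\rangle$. This number is within $10\theta<(c^2-1)R^2/2$ of $d_{P2H}(p,q)^2$, and separation follows.

The identity map satisfies Equation 1 with $k=d^2$. A map with independent $\mathcal N(0,1/k)$ entries violates it for a fixed pair with probability at most $4e^{-\Omega(k\theta^2)}$. Hence $k=O(\theta^{-2}\ln n)$ also suffices.

Finally, on rank-one matrices the error in Equation 1 is a 4-linear form in four vectors. Its supremum over unit vectors is at most twice its maximum over a $1/8$-net of the sphere. A union bound over at most $17^{4d}$ quadruples shows that $k=O(\theta^{-2}d)$ suffices. $\square$

### 3.3 From Transformations to Kernels

**Theorem 3.2:** *Fix $c'\ge1$. Let $K$ be a sufficiently large integer, let $N=3K$, and suppose that*

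$$0<\eta\le K^{-5},\qquad K^5\le\eta^2m\le L/K^3,\qquad L\le m\le e^K.\tag{2}$$

*Call $(x,y)\in\mathbb R^m\times\mathbb R^m$ near if $|\langle x,y\rangle|\le\eta m$, and far if $|\langle x,y\rangle|\ge c'\eta m$. Let $\psi(x,y)=\langle F(x),G(y)\rangle$ for Borel maps $F,G$ into the unit ball of $\mathbb R^r$. Let $\mathcal E$ consist of the near pairs with $\psi<0$ and the far pairs with $\psi>0$. If independent $x,y\sim\mathcal N(0,NI_m)$ satisfy*

$$\mathbb E|\psi(x,y)|\ge e^{-K},\qquad \Pr[(x,y)\in\mathcal E]\le e^{-4(N+1)L},$$

*then $r>K^{-20}\min\{m^2,L/\eta^4\}$.*

We prove this in Section 4 and apply it now.

PROOF OF THEOREM 3.1(2). We may assume $D\le\Delta$.

*Parameters.* Let $R_*=(\ell/\Delta)^{1/4}=\max\{R,(\ell/d^2)^{1/4}\}$, and put

$$K=\lceil2\ln\Delta\rceil,\quad c'=4c,\quad\eta=2KR_*,\quad L=\frac{\ell}{K^3},\quad m=\min\Big\{d-1,\Big\lfloor\frac{\ell}{K^6\eta^2}\Big\rfloor\Big\}.$$

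Since $d\ge\sqrt\Delta$, the hypotheses give $\ell\ge K^{12}$ and $R_*\le K^{-12}$ for large $\Delta$. It follows that $\ell/2\le m\le\Delta$ and

$$K^5\le\min\{\sqrt\ell,\ \ell/(2K^6)\}\le\eta^2m\le L/K^3.$$

Thus Equation 2 holds. Also $L/\eta^4=\Delta/(16K^7)$, and $m^2\ge\frac14\min\{d^2,\ell/\eta^4\}\ge\Delta/(64K^4)$. Therefore

$$\min\{m^2,L/\eta^4\}=\Delta/(16K^7).\tag{3}$$

*The instance.* Work in an $m$-dimensional subspace of $\mathbb R^{d-1}$. Put $\rho=NR/(2\eta)\le1$. Associate with $x$ the point $p=\rho x/\|x\|$, and with $y$ the query $q=(y/\|y\|;0)$. Except with probability $e^{-\Omega(m)}$, we have $Nm/2\le\|x\|\|y\|\le2Nm$. In that case a near pair has $d_{P2H}\le R$, and a far pair has $d_{P2H}\ge cR$.

*Thresholds.* Fix the shared seed and $y$. Taking probabilities over $x$ and its private seed, define

$$a(\tau)=\Pr[d_{P2H}\le R,\ \mathrm{sc}\ge\tau],\qquad b(\tau)=\Pr[d_{P2H}\ge cR,\ \mathrm{sc}\le\tau].$$

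Call the seed and $y$ *good* if both values are below $n^{-1/2}$ for some rational $\tau$.

If they are not good, the closed proper subsets $\{a\ge n^{-1/2}\}$ and $\{b\ge n^{-1/2}\}$ cover $\mathbb R$, so they share a point $\tau$. A database of $n$ independent points then contains a point of each kind, and is not separated, except with probability $2e^{-\sqrt n}$. Hence the good event has probability at least $\beta-2e^{-\sqrt n}\ge\beta/2$.

Fix a shared seed for which the set $Y$ of good $y$ has measure at least $\beta/2$. Let $\tau(y)$ be the first suitable rational in a fixed enumeration. By averaging, we can also fix a single value of the private seed so that the following event has probability at most $2n^{-1/2}+e^{-\Omega(m)}$:

> $y\in Y$, and either $(x,y)$ is near and $\mathrm{sc}\ge\tau(y)$, or $(x,y)$ is far and $\mathrm{sc}\le\tau(y)$.

This probability is $e^{-\Omega(\ell)}$, which is strictly less than $e^{-4(N+1)L}$.

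*Normalization.* Write $\tau(y)-\mathrm{sc}=\langle U(x),V(y)\rangle$ in dimension $r=D+2$, with $V(y)\ne0$. For NNS, take $U=(1;P;\|P\|^2)$ and $V=(\tau-\|Q\|^2;2Q;-1)$. FNS differs only in signs. For MIPS, take $U=(1;P;0)$ and $V=(\tau;Q;1)$.

The map $U$ is a limit in probability of maps that are constant on finitely many equally likely cells and have values in general position. Strictly correct signs survive in this limit. We may therefore replace $U$ by such a map while keeping the error probability below $e^{-4(N+1)L}$.

Take $A$ from Theorem 2.1. Set $F=AU/\|AU\|$. Set $G=A^{-T}V/\|A^{-T}V\|$ on $Y$, and $G=0$ elsewhere. The signs on $Y$ are unchanged, and

$$\mathbb E|\psi|\ge\mathbb E\psi^2=\Pr[Y]/r\ge e^{-K}.$$

Theorem 3.2 and Equation 3 give $D+2>\Delta/(16K^{27})$. $\square$

### 3.4 Consequences

**Corollary 3.1:** *Fix $c>1$ and $0<\beta<1$.*

1. *Suppose a transformation ranks any one point within $R$ ahead of any one point at distance at least $cR$ with probability at least $1-\delta$. Then Theorem 3.1(2) applies to it with $n=\lfloor\delta^{-1/2}\rfloor$, under the same conditions on $n$, $R$, and $\Delta$.*
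2. *For large $d$ and $R\le\ln^{-14}d$, there is a database of at most $(5/R)^d$ points with the following property. Every transformation tailored to it that separates it for each query with probability at least $\beta$ has dimension $\Omega(\min\{d^2,d/R^4\}/\ln^{27}d)$.*

PROOF. In part 1, a union bound over at most $n^2/4$ pairs shows that the transformation is $(R,c,n,3/4)$-separating.

For part 2, take an $R/2$-net of the ball. Regard all seeds of the tailored transformation as shared, and precede it by rounding to the net. The result is $(R/2,2c+1,n,\beta)$-separating for every $n$. Apply Theorem 3.1 with $n=\lceil e^d\rceil$. $\square$

## 4 THE RANK BOUND

We now prove Theorem 3.2. Throughout, $\lesssim$ hides constants depending only on $c'$, and $\zeta=e^{-10K}$.

### 4.1 Choosing a Scale

View each argument of $\psi$ as a sum of $N$ standard Gaussian steps. For $0\le t\le N$, let

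$$\psi_t(x,y)=\mathbb E_0\,\psi(x+\sqrt{N-t}\,u,\ y+\sqrt{N-t}\,v).$$

Define $e_t$ in the same way from the indicator of $\mathcal E$. Each $\psi_t$ is again an inner product of maps into the unit ball of $\mathbb R^r$. For $t<N$, these maps are smooth with bounded derivatives.

We will let the correlation of a step depend on the current position, an idea borrowed from coupling proofs of gradient estimates [6]. The relevant positions form the sets

$$\Omega_t=\big\{(x,y):\ \|x\|,\|y\|\le2t\sqrt m,\ \ |\langle x,y\rangle|\le3tc'\eta m,\ \ e_t(x,y)\le e^{-4(N+1-t)L}\big\}.$$

By assumption, $\Omega_0=\{(0,0)\}$.

We need one concentration estimate. Let $\|x\|,\|y\|\le2N\sqrt m$, and let $g,h$ be centered and jointly Gaussian, each with covariance at most $NI$. Then

$$\Pr\big[\,|\langle x+g,y+h\rangle-\langle x,y\rangle-\mathbb E\langle g,h\rangle|>\eta m\,\big]\le e^{-\Omega(\eta^2m/N^3)}\le\zeta/2.\tag{4}$$

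Indeed, each linear term has variance at most $4N^3m$. Also, $4\langle g,h\rangle=\|g+h\|^2-\|g-h\|^2$ is a difference of weighted chi-square variables, each with $m$ weights at most $4N$. The usual tail bounds apply, and $\eta^2m/N^3\ge K^2/27$.

**Lemma 4.1:** *Let $t<N$ and $(x,y)\in\Omega_t$. Suppose that*

$$\|C\|\le\tfrac12,\qquad\|C\|_F^2\le L,\qquad|\langle x,y\rangle+\operatorname{tr}C|\le(3t+2)c'\eta m.$$

*Then $\Pr_C[(x+u,y+v)\notin\Omega_{t+1}]\le\zeta$.*

PROOF. The norm conditions fail with probability at most $2e^{-m/2}$. Equation 4 handles the inner product. Since $\mathbb E_0e_{t+1}(x+u,y+v)=e_t(x,y)$, Markov's inequality shows that the last condition fails with $\Pr_0$-probability at most $e^{-4L}$. By Lemma 2.1(2), its $\Pr_C$-probability of failure is at most $e^{-L}$. Finally, $m\ge L\ge K^8$. $\square$

Let $W_t=\sup_{\Omega_t}|\psi_t|$.

**Lemma 4.2:** *For some $t\le N-3$, the number $W=W_t$ satisfies $W\ge e^{-K}/2$ and $W_{t+1},W_{t+2},W_{t+3}\le6W$.*

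PROOF. By Equation 4, an independent pair is near except with probability $\zeta/2$. Thus $\Pr[\psi<0]\le\zeta$, and $W_0\ge\mathbb E|\psi|-2\zeta\ge e^{-K}/2$.

Start at $t=0$. Whenever one of the next three values exceeds $6W_t$, move to its index. All values are at most 1, and $6^Ke^{-K}/2>1$. The process therefore stops after at most $K-1$ moves. $\square$

Fix this $t$ and $W$ from now on.

### 4.2 Derivative Bounds

Define a norm on matrices by

$$\|C\|_\star=\max\Big\{\|C\|,\ \frac{\|C\|_F}{\sqrt L},\ \frac{|\operatorname{tr}C|}{\eta m}\Big\}.$$

Since $\sqrt{m/L}\le1/\eta$, we always have $\|C\|_\star\le\|C\|/\eta$.

**Lemma 4.3:** *For $s\in\{t+1,t+2\}$, at every point of $\Omega_s$,*

$$|\partial_C\psi_s|\lesssim KW\|C\|_\star,\qquad|\partial_C\partial_{C'}\psi_s|\lesssim K^2W\|C\|_\star\|C'\|_\star.$$

*At every point of $\mathbb R^m\times\mathbb R^m$, we have $|\partial_C\psi_s|\le\|C\|$ and $|\partial_I^2\psi_s|\le2$.*

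PROOF. The last two bounds follow from Lemma 2.1(1), applied to $\psi_{s+1}$.

Let $\|C\|_\star=1$ and $(x,y)\in\Omega_s$. By Lemmas 4.1 and 4.2,

$$|\mathbb E_{\alpha C}\psi_{s+1}(x+u,y+v)|\le6W+\zeta\le7W\qquad(|\alpha|\le1/2).$$

Truncate the series of Lemma 2.1(1) at degree $2K$. On this interval the error is at most $4^{-K}\le W$, so the resulting polynomial is bounded by $8W$.

Apply Bernstein's inequality on $[-1/2,1/2]$, and then to the derivative on $[-1/4,1/4]$. This gives $|\partial_C\psi_s|\lesssim KW$ and $|\partial_C^2\psi_s|\lesssim K^2W$. Homogeneity and polarization finish the proof. $\square$

For $(x,y)\in\Omega_{t+1}$, consider the tensor

$$\Phi_{aibj}=\partial_{x_a}\partial_{x_i}\partial_{y_b}\partial_{y_j}\psi_{t+1}(x,y).$$

It satisfies $\Phi[C,C']=\partial_C\partial_{C'}\psi_{t+1}(x,y)$. It also has the form

$$\Phi_{aibj}=\sum_{k=1}^r(B_k)_{ai}(B'_k)_{bj},\tag{5}$$

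where the symmetric matrices $B_k,B'_k$ are the Hessians of the smoothed coordinates of $F$ and $G$. Equation 5 is the only place where the rank enters.

**Lemma 4.4:** *If $\sum_aT_{aiaj}=0$ for all $i,j$, then*

$$|\langle\Phi,T\rangle|\lesssim K^2W\big(\sigma(T)+\|T\|_F/\sqrt L\big).$$

PROOF. Gaussian integration by parts in $u_i$ and $v_j$ gives

$$\langle\Phi,T\rangle=\mathbb E_0\big[(\partial_{T(u,v)}\psi_{t+2})(x+u,y+v)\big].$$

The matrix $T(u,v)$ is traceless, and $\mathbb E_0\|T(u,v)\|_F^2=\|T\|_F^2$. By Lemma 4.3 and Theorem 2.2, the event $(x+u,y+v)\in\Omega_{t+2}$ contributes

$$\lesssim KW\big(K\sigma(T)+\|T\|_F/\sqrt L\big).$$

Its complement has probability at most $\zeta$. By the global bound in Lemma 4.3, it contributes at most $\sqrt\zeta\,\|T\|_F\le W\|T\|_F/\sqrt L$. $\square$

### 4.3 Tensor Decomposition

We want to bound $\Phi[I,I]$ by Lemma 4.4. The next two lemmas construct a suitable test tensor. Call $T$ *$\lambda$-flat* if, for some symmetric matrices $A_1,\dots,A_r$,

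$$T_{aibj}=\sum_k(A_k)_{ai}(A_k)_{bj},\qquad\|T\|_{ai}\le1,\qquad\sum_kA_k^2\preceq\lambda I.$$

The first lemma is a matrix analogue of the leverage-score reweighting of Cohen et al. [5].

**Lemma 4.5:** *Let $\Phi$ have the form in Equation 5, and let $\lambda,\delta>0$. There are a $\lambda$-flat tensor $T$ and a matrix $0\preceq E\preceq I$ such that*

$$\operatorname{rank}(I-E)\le r/\lambda,\qquad|\Phi[E,E]-\langle\Phi,T\rangle|\le\delta.$$

PROOF. For invertible $M$ with $\|M\|\le1$, let $\mathcal B$ map $z\in\mathbb R^r$ to $\sum_kz_kMB_kM^T$. For $\xi>0$, minimize

$$J(M)=\ln\det(I+\mathcal B^*\mathcal B/\xi)-4\lambda\ln|\det M|.$$

The minimum is attained, since $J\to\infty$ as $\det M\to0$. Left multiplication by an orthogonal matrix preserves $J$, so we may take a minimizer with $0\prec M\preceq I$.

Let the symmetric matrices $Z_k$ be the images of the standard basis under $\mathcal B(\xi I+\mathcal B^*\mathcal B)^{-1/2}$. The operator

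$$\Pi=\mathcal B(\xi I+\mathcal B^*\mathcal B)^{-1}\mathcal B^*=\sum_k\langle Z_k,\cdot\rangle Z_k$$

satisfies $0\preceq\Pi\preceq I$. Put $\Sigma=\sum_kZ_k^2$, so that $\operatorname{tr}\Sigma=\operatorname{tr}\Pi\le r$. For symmetric $X$,

$$\frac{d}{ds}J(e^{sX}M)\Big|_{s=0}=2\sum_k\langle Z_k,XZ_k+Z_kX\rangle-4\lambda\operatorname{tr}X=4\operatorname{tr}\big(X(\Sigma-\lambda I)\big).$$

Every $X\preceq0$ is a feasible direction, so $\Sigma\preceq\lambda I$. The orthogonal projection onto the range of $I-M$ is also a feasible direction, so $\lambda\operatorname{rank}(I-M)\le\operatorname{tr}\Sigma\le r$.

Set $E=M^2$ and $A_k=MZ_kM$. The map $Z\mapsto MZM$ is a contraction, and $\sum_kA_k^2\preceq M\Sigma M$. Hence the resulting $T$ is $\lambda$-flat. Finally,

$$\Phi[E,E]-\langle\Phi,T\rangle=\sum_k\big\langle(I-\Pi)(MB_kM),\ MB'_kM\big\rangle.$$

Since $\|(I-\Pi)\mathcal B\|\le\sqrt\xi$, this is at most $\sqrt\xi\sum_k\|B'_k\|_F$ in absolute value. Choose $\xi$ small enough. $\square$

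A flat tensor may still have $\|T\|_{aj}$ of order $\lambda$, whereas we need order $\sqrt\lambda$. We use the symmetry of $\Phi$ to move its large singular values into the one flattening with two row indices that $\sigma$ ignores.

**Lemma 4.6:** *Let $T$ be $\lambda$-flat, with $1\le\lambda\le m$. There are a tensor $T^*$ and a matrix $B$ such that*

$$\sum_aT^*_{aiaj}=0,\qquad\sigma(T^*)\le15\sqrt\lambda,\qquad\|T^*\|_F\le2\sqrt r,\qquad\|B\|\le6\lambda,$$

*and $\langle\Phi,T\rangle=\langle\Phi,T^*\rangle+\Phi[I,B]/m$ for every $\Phi$ symmetric in its last two indices.*

PROOF. Put $\Gamma=\sum_kA_k^2$. As a matrix with rows $(a,i)$, the tensor $T$ has rank at most $r$ and satisfies $T^2\preceq T$. Thus $\|T\|_F\le\sqrt r$. The Gram matrix of a flattening with one row index is a partial trace of $T^2$, and is therefore at most $\Gamma$. All four such flattenings have norm at most $\sqrt\lambda$.

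*Removing the first trace.* Define

$$T^0_{aibj}=T_{aibj}-\delta_{aj}\Gamma_{ib}/m.$$

This is the orthogonal projection of $T$ onto the tensors with $\sum_aT_{aiba}=0$. The subtracted tensor has one-index norms at most $\lambda/\sqrt m\le\sqrt\lambda$, and its $ai$-norm is at most $\lambda/m\le1$. So $T^0$ has one-index norms at most $2\sqrt\lambda$, and $\|T^0\|_{ai}\le2$.

*Splitting the singular values.* Take the singular value decomposition

$$T^0_{aibj}=\sum_l\tau_l(U_l)_{aj}(V_l)_{ib},\qquad\tau_l>0.$$

Both families of matrices are orthonormal, and every $U_l$ is traceless. The four one-index Gram matrices are

$$\sum_l\tau_l^2U_lU_l^T,\quad\sum_l\tau_l^2U_l^TU_l,\quad\sum_l\tau_l^2V_lV_l^T,\quad\sum_l\tau_l^2V_l^TV_l,\tag{6}$$

and each is at most $4\lambda I$.

Let $\sum'$ run over those $l$ with $\tau_l>\sqrt\lambda$. Let $H$ be the corresponding part of $T^0$, and put $S=T^0-H$. Both have one-index norms at most $2\sqrt\lambda$, because their Gram matrices are subsums of those in Equation 6.

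Replacing $\sum\tau_l^2$ by $\sum'\tau_l$ in Equation 6 gives four matrices bounded by $4\sqrt\lambda I$. Apply the inequality

$$\Big\|\sum X_lY_l\Big\|\le\Big\|\sum X_lX_l^T\Big\|^{1/2}\Big\|\sum Y_l^TY_l\Big\|^{1/2},$$

writing Kronecker products as $U\otimes V=(U\otimes I)(I\otimes V)$. We obtain

$$\Big\|{\sum}'\tau_lU_l\otimes V_l\Big\|,\quad\Big\|{\sum}'\tau_lU_l\otimes V_l^T\Big\|,\quad\Big\|{\sum}'\tau_lV_lU_l\Big\|\ \le\ 4\sqrt\lambda.\tag{7}$$

Exchange the last two indices of $H$ to get

$$H'_{aibj}={\sum}'\tau_l(U_l)_{ab}(V_l)_{ij}.$$

Then $\langle\Phi,H'\rangle=\langle\Phi,H\rangle$ and $\sum_aH'_{aiaj}=0$. Equation 7 gives $\sigma(H')\le4\sqrt\lambda$. We also have $\|S\|_{aj}\le\sqrt\lambda$ and $\|S\|_{ai}\le2+4\sqrt\lambda$, so $\sigma(S)\le6\sqrt\lambda$.

*Removing the second trace.* The matrix $\Gamma'_{ij}=\sum_aS_{aiaj}$ equals

$$(1-1/m)\Gamma-{\sum}'\tau_lV_lU_l,$$

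so $\|\Gamma'\|\le5\lambda$. Put $S^0_{aibj}=S_{aibj}-\delta_{ab}\Gamma'_{ij}/m$. This is again an orthogonal projection, and the subtracted tensor has $\sigma\le5\lambda/\sqrt m\le5\sqrt\lambda$.

The tensor $T^*=S^0+H'$ and the matrix $B=\Gamma+\Gamma'$ have all the required properties. $\square$

### 4.4 Completing the Proof

PROOF OF THEOREM 3.2. Let $\Delta'=\min\{m^2,L/\eta^4\}$, and suppose that $r\le K^{-20}\Delta'$. Put $\lambda=K^{-10}\Delta'/m$. Equation 2 gives $\Delta'/m\ge\eta^{-2}\ge K^{10}$. Consequently,

$$1\le\lambda\le K^{-10}m,\qquad r/\lambda\le K^{-10}m,\qquad\sqrt\lambda+\sqrt{r/L}\le2K^{-5}\eta^{-2}.$$

*Small rank bounds the second derivative.* Fix a point of $\Omega_{t+1}$. Apply Lemmas 4.5 and 4.6 to its tensor $\Phi$, with $\delta=\zeta$. We get

$$|\Phi[I,I]|\le|\Phi[I-E,I+E]|+|\langle\Phi,T^*\rangle|+|\Phi[I,B]|/m+\zeta.$$

The matrix $I-E$ is a contraction of rank at most $K^{-10}m$. Hence $\|I-E\|_\star\le K^{-5}/\eta$. We also have

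$$\|I+E\|_\star\le2/\eta,\qquad\|I\|_\star\le1/\eta,\qquad\|B\|_\star/m\le6K^{-10}/\eta.$$

Use Lemma 4.3 for the first and third terms, and Lemma 4.4 for the second. This proves

$$|\partial_I^2\psi_{t+1}|\lesssim\frac{W}{K^3\eta^2}\qquad\text{on }\Omega_{t+1}.\tag{8}$$

*Two sign changes contradict this bound.* Choose $(x,y)\in\Omega_t$ with $|\psi_t(x,y)|\ge W/2$. Define

$$f(\alpha)=\mathbb E_{\alpha I}\psi_{t+1}(x+u,y+v),\qquad\alpha_0=-\langle x,y\rangle/m,\qquad h=2c'\eta.$$

Let $\mathcal I$ be the smallest interval containing $0$ and $\alpha_0\pm h$. For $\alpha\in\mathcal I$,

$$|\alpha|\le9c'K\eta\le\tfrac12,\qquad\alpha^2m\le L,\qquad|\langle x,y\rangle+\alpha m|\le\max\{3t,2\}c'\eta m.$$

Thus Lemma 4.1 applies to $C=\alpha I$. Lemma 2.1(3), Equation 8, and the global bound in Lemma 4.3 give

$$\mu:=\sup_{\mathcal I}|f''|\lesssim\frac{W}{K^3\eta^2}.$$

The value $f(\alpha)$ is the mean of $\psi$ after one correlated step and $N-t-1$ independent steps. By Lemma 4.1, the final pair lies in $\mathcal E$ with probability at most $\zeta+e^{-4L}\le2\zeta$. By Equation 4, except with probability $\zeta$, the final pair is near when $\alpha=\alpha_0$ and far when $\alpha=\alpha_0\pm h$. Therefore

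$$f(\alpha_0)\ge-3\zeta,\qquad f(\alpha_0\pm h)\le3\zeta.$$

Taylor's theorem at $\alpha_0$ yields

$$f(\alpha_0)+h|f'(\alpha_0)|\le3\zeta+\mu h^2/2.$$

Both $|f(\alpha_0)|$ and $h|f'(\alpha_0)|$ are thus at most $6\zeta+\mu h^2/2$. Since $|\alpha_0|\le2Nh$, another application of Taylor's theorem gives

$$W/2\le|f(0)|\lesssim K\zeta+K^2h^2\mu\lesssim W/K.$$

This is impossible for large $K$. $\square$

## 5 CONCLUSION

For fixed $c$ and $\beta$, and with $\ln n$ and $1/R$ at least polylogarithmic in $\Delta$, we have determined the dimension of data-independent separating transformations up to a polylogarithmic factor. The embedding behind NH and FH can be compressed to $O(\Delta)$ coordinates, and no choice of maps does substantially better. We have not optimized the logarithmic exponents, so the lower bound is asymptotic.

Two cases are outside the theorem. It does not cover transformations that need only preserve a single answer with constant probability. It also bounds dimension rather than sparsity, so it does not bound the number of nonzero coordinates when each vector samples its own coordinates from a larger space, as in the implementation of [12].
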